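# Stein's Phenomenon under Wasserstein Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chao and Dobriban showed that the sample mean remains exactly minimax when the data are perturbed within a Wasserstein ball. For clean Gaussian data, the sample mean is also minimax, but it is inadmissible in dimension $p\ge3$. We ask whether this phenomenon survives contamination.

For $n$ observations with total noise variance $\sigma^2$, under independent Wasserstein-2 contamination of size $\varepsilon$, the answer changes at $\varepsilon_c=\sigma/(n-1)$. The sample mean is admissible exactly for $p\le2$ below this level, exactly for $p\le4$ at this level, and in *every* dimension above it. We also find the sharp order of the largest possible improvement as $\varepsilon\uparrow\varepsilon_c$. It vanishes like a square root for $p=3$, vanishes like an inverse cubed logarithm for $p=4$, and drops discontinuously to zero for $p\ge5$.

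Under the stronger joint contaminations, Stein's phenomenon persists at every budget for Wasserstein order $r>1$ in $\ell_q$, $1<q<\infty$. For $r=1$, any positive budget removes it in all dimensions.

## 1 Introduction

A minimax estimator can be wasteful. Stein (1956) discovered that in three or more dimensions, the mean of a Gaussian sample can be improved at every value of the parameter. An exact minimaxity theorem therefore leaves open whether the estimator it identifies should be used.

Chao and Dobriban (2023) proved such theorems for *Wasserstein contamination*, in which an adversary may move every observation slightly. The sample mean is exactly minimax against joint contaminations (JC) of any order $r$, and against independent contaminations (IC) in the Euclidean case with $r=2$. In the latter case, the least favorable perturbation changes at
$$\varepsilon_c=\sigma/(n-1).$$
Below this level it only inflates the noise, and above it it also adds a bias.

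Can the sample mean still be improved at every parameter value, when risk is measured under the worst contamination? Table 1 gives the answer.

**Table 1.** Admissibility of the sample mean under $W_{q,r}$ contamination and $\ell_q^r$ loss.

| Contamination | Budget | Admissible exactly for |
|---|---|---|
| IC, $q=r=2$ | $0\le\varepsilon<\varepsilon_c$ | $p\le2$ |
| IC, $q=r=2$ | $\varepsilon=\varepsilon_c$ | $p\le4$ |
| IC, $q=r=2$ | $\varepsilon>\varepsilon_c$ | all $p$ |
| JC, $r>1$, $1<q<\infty$ | $\varepsilon>0$ | $p\le2$ |
| JC, $r=1$, $1\le q\le\infty$ | $\varepsilon>0$ | all $p$ |

Our contributions are as follows.

1. We settle admissibility under Euclidean Wasserstein-2 IC for every sample size, dimension, covariance and budget (Theorem 1). A contamination of order $\sigma/n$, far below the sampling error $\sigma/\sqrt n$, makes the sample mean the only minimax estimator.
2. We determine, up to constants, how much a minimax estimator can gain over the sample mean for each $\varepsilon$ (Theorem 2).
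3. For JC, we show that $r=1$ and $r>1$ behave in opposite ways (Theorem 6). This also settles the admissibility of the least squares predictor in Euclidean loss (Corollary 7).

### 1.1 Notations

We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $B_t=\{x:|x|\le t\}$. We set $\langle x\rangle=(1+|x|^2)^{1/2}$, and use Peetre's inequality $\langle x+y\rangle^{-2}\le2\langle x\rangle^{-2}\langle y\rangle^2$.

Positive constants $c,C$, and those implicit in $\asymp$, may depend on $n$, $p$ and the noise covariance, but never on $\theta$. In Section 2 they do not depend on $\varepsilon$. Elsewhere they may depend on $\varepsilon,q,r$.

### 1.2 Contamination Models

The clean data are $Z_i=\theta+E_i\in\mathbb R^p$, $i=1,\dots,n$, with i.i.d. $E_i\sim N(0,\Sigma)$. The matrix $\Sigma\succ0$ is known, and $\sigma^2=\operatorname{Tr}\Sigma$. Following Chao and Dobriban (2023), we observe $Z'=(Z_1',\dots,Z_n')$ from one of two models.

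- **IC:** the $Z_i'$ are i.i.d., and $Z_1'$ can be coupled with $Z_1$ so that $\mathbb E\|Z_1'-Z_1\|_q^r\le\varepsilon^r$.
- **JC:** $Z'$ can be coupled with $Z$ so that $\mathbb E\,n^{-1}\sum_i\|Z_i'-Z_i\|_q^r\le\varepsilon^r$.

### 1.3 Admissible Estimators and Risk

The risk of a Borel estimator $\hat\theta$ at $\theta$ is
$$R(\theta,\hat\theta)=\sup\mathbb E\|\hat\theta(Z')-\theta\|_q^r,$$
where the supremum is over the contaminations allowed at $\theta$. As a function of $\theta$, it is upper semianalytic, hence Lebesgue measurable. An estimator is *admissible* if no estimator has risk at most as large for all $\theta$ and smaller for some $\theta$.

Let $s_n=(\mathbb E\|\bar E\|_q^r)^{1/r}$. By Chao and Dobriban (2023), the sample mean $\bar Z'$ has constant risk $M=(s_n+\varepsilon)^r$ under JC. Under IC with $q=r=2$ and $n\ge2$, its risk is
$$M=\begin{cases}(\sigma+\varepsilon)^2/n,&\varepsilon\le\varepsilon_c,\\ \varepsilon^2+\sigma^2/(n-1),&\varepsilon>\varepsilon_c.\end{cases}$$
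Their lower bound arguments use Gaussian noise, and show that $M$ is also the minimax risk here. Thus $\hat\theta$ is minimax when $R(\theta,\hat\theta)\le M$ for all $\theta$.

Our admissibility statements extend to their moment classes of noise laws. Enlarging the Gaussian model to such a class leaves the risk of $\bar Z'$ unchanged, and cannot lower that of a competitor.

### 1.4 Related Work

Zhu, Jiao and Steinhardt (2022) and Liu and Loh (2022) obtain rates of estimation under Wasserstein contamination. Nguyen et al. (2023) find least favorable priors in Wasserstein balls for Bayesian estimation. To our knowledge, admissibility under Wasserstein contamination has not been studied.

Without contamination, the sample mean is admissible exactly for $p\le2$ (Blyth, 1951; Stein, 1956; James and Stein, 1961). The same boundary holds for very general invariant location problems (Brown, 1966; Brown and Fox, 1974), and Brown (1971) linked it to the recurrence of Brownian motion. Brown (1980) moved the boundary by weighting the coordinates of the loss in a parameter-dependent way. In our problem it moves even though the loss is squared error and the model is translation invariant.

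Shrinkage is known to remain beneficial for broad classes of spherically symmetric noise (Brandwein and Strawderman, 2012). It also remains beneficial under attacks modeled as sub-Gaussian perturbations (Ivolgina, Fletcher and Vemuri, 2025). A Wasserstein adversary can choose a bias that depends on $\theta$, and can make rare long moves. These two abilities drive our admissibility results.

Our proofs use Stein's (1981) identity, and Blyth's method in the integration by parts form of Brown and Hwang (1982). The logarithmic cutoff in dimension four is borrowed from nonlinear potential theory (e.g., Troyanov, 1999).

## 2 Independent Contaminations

In this section $q=r=2$ and $n\ge2$. When $n=1$, IC coincides with JC, which is treated in Section 3.

**Theorem 1 (Admissibility under IC).**

(a) *If $0\le\varepsilon<\varepsilon_c$, the sample mean is admissible if and only if $p\le2$.*

(b) *If $\varepsilon=\varepsilon_c$, it is admissible if and only if $p\le4$.*

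(c) *If $\varepsilon>\varepsilon_c$, it is admissible for every $p$. It is the Bayes estimator for a proper prior on the parameter and the contamination.*

*In each admissible case, every minimax estimator equals the sample mean Lebesgue almost everywhere.*

To measure the size of Stein's effect, we follow the restricted Bayes approach of Hodges and Lehmann (1952). Define the largest gain near the origin that is compatible with minimaxity:
$$G(\varepsilon)=\sup_{\hat\theta\text{ minimax}}\int_{B_1}\big(M-R(\theta,\hat\theta)\big)\,d\theta .$$
This is zero whenever the sample mean is admissible. For $\varepsilon\le\varepsilon_c$, put $\eta=1-\varepsilon/\varepsilon_c$.

**Theorem 2 (Size of the improvement).** *Uniformly over $0\le\varepsilon<\varepsilon_c$,*
$$G(\varepsilon)\asymp\begin{cases}\eta^{1/2},&p=3,\\ (\log(e/\eta))^{-3},&p=4,\\ 1,&p\ge5.\end{cases}$$
*For $p\ge5$, this also holds at $\varepsilon=\varepsilon_c$.*

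Dimension four therefore matters away from the critical budget as well. The gain tends to zero at $\varepsilon_c$ if $p\le4$, and has a jump there if $p\ge5$.

**Phase transition.** The following heuristic guides the proofs. Changing $\bar Z'$ to $\bar Z'+g(\bar Z')$ gains a multiple of $-\operatorname{div}(\Sigma g)$, and classically costs $|g|^2$. The adversary can now respond with a bias $m$ parallel to $g$, which adds $2|m||g|$ to the risk.

Below $\varepsilon_c$, diverting budget to this bias costs the adversary about $\eta|m|^2+|m|^4$. Optimizing over $m$ leaves the statistician with a cost of order $H(|g|)$, where
$$H(u)=\min\{u^2/\eta,\ u^{4/3}\},\qquad\text{with }H(u)=u^{4/3}\text{ if }\eta=0.$$
The critical dimension is the conjugate exponent of this cost, so it passes from $2$ to $4$. Above $\varepsilon_c$, a bias is already present and can be rotated for free. The cost is then linear in $|g|$, and the conjugate exponent is infinite.

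### 2.1 Least Favorable Perturbations

For $\varepsilon\le\varepsilon_c$, the least favorable perturbation is $Z_i'=Z_i+\zeta E_i$ with $\zeta=\varepsilon/\sigma$. We first quantify what the adversary loses by departing from it.

**Lemma 3 (Stability).** *Let $0<\varepsilon\le\varepsilon_c$, and consider an IC with $Z_1'=Z_1+D$ and $\mathbb E|D|^2\le\varepsilon^2$. Put $m=\mathbb ED$ and $V=D-m-\zeta E_1$. Then*
$$M-\mathbb E|\bar Z'-\theta|^2\ \ge\ \frac{\eta|m|^2+\mathbb E|V|^2}{n\zeta}\ \ge\ \frac{\eta|m|^2}{2}+\frac{|m|^4}{16\sigma^2}+\frac{\mathbb E|V|^2}{4}.\tag{1}$$
*The first inequality is an equality if $\mathbb E|D|^2=\varepsilon^2$.*

*Proof.* Let $D_0=D-m$. Then $\mathbb E|\bar Z'-\theta|^2=|m|^2+\mathbb E|E_1+D_0|^2/n$, and
$$|E_1+D_0|^2=(1+\zeta)|E_1|^2+(1+1/\zeta)|D_0|^2-|V|^2/\zeta.$$
Take expectations, and use $\mathbb E|D_0|^2\le\varepsilon^2-|m|^2$ and $\eta=1-(n-1)\zeta$. This gives the first inequality and its equality case. For the second, use $n\zeta\le2$ and
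$$(\mathbb E|V|^2)^{1/2}\ge\varepsilon-(\varepsilon^2-|m|^2)^{1/2}\ge\frac{|m|^2}{2\varepsilon}\ge\frac{|m|^2}{2\sigma}.\qquad\square$$

For $\varepsilon=0$ we have $m=V=0$, and both outer expressions in (1) vanish.

### 2.2 Dominating Estimators

The next lemma turns a differential inequality into domination against all contaminations, Gaussian or not.

**Lemma 4.** *Let $0\le\varepsilon\le\varepsilon_c$ and $b\in(0,1]$. Let $h:\mathbb R^p\to\mathbb R^p$ be $C^1$, and put $d=-\operatorname{div}h$. Suppose that for all $x$,*
$$|h|\le K,\qquad\|Dh\|\le Kb\langle x\rangle^{-2},\qquad H(|h|)+b^2\langle x\rangle^{-4}\le Kd.\tag{2}$$
*There are $a,c>0$, depending only on $n,p,\Sigma,K$, such that $\hat\theta=\bar Z'+a\Sigma^{-1}h(\bar Z')$ satisfies*
$$R(\theta,\hat\theta)\le M-c\int_{\theta+B_2}d(x)\,dx<M\qquad\text{for all }\theta.$$

*Proof.* Let $g=a\Sigma^{-1}h$ with $a\le1$. Constants below may depend on $K$, but not on $a$. Fix $\theta$ and a contamination, and take i.i.d. copies of the coupling in Lemma 3. Then $\bar Z'=y+v$, where
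$$y=\theta+N,\qquad N=m+U,\qquad U=(1+\zeta)\bar E,\qquad v=\bar V.$$
Here $\mathbb Ev=0$ and $\mathbb E|v|^2\le\mathbb E|V|^2$. Since $|m|\le\sigma$ and $\zeta\le1$, each moment of $N$ is uniformly bounded, and its density is uniformly bounded below on $B_2$. With $k=b\langle\theta\rangle^{-2}$, condition (2) therefore gives
$$\mathbb Ed(y)\ge c\int_{\theta+B_2}d\ge c'k^2.\tag{3}$$

The map $g$ is $Ca$-Lipschitz, and Peetre's inequality gives $\|Dg(\theta+x)\|\le Cak\langle x\rangle^2$. Hence $|g(y)-g(\theta)|\le Cak\langle N\rangle^3$. Considering separately the cases $|v|>|N|$ and $|v|\le|N|$, we also obtain
$$|N|\,|g(y+v)-g(y)|\le Ca|v|^2+Cak\langle N\rangle^3|v|.$$
It follows that
$$\begin{aligned}|\hat\theta-\theta|^2-|\bar Z'-\theta|^2&=2(N+v)^\top g(y+v)+|g(y+v)|^2\\&\le2N^\top g(y)+2|g(y)|^2+2v^\top g(\theta)+Cak\langle N\rangle^3|v|+Ca|v|^2.\end{aligned}$$
For small $a$, the last three terms have total expectation at most $\mathbb E|V|^2/4+Ca^2k^2$. Combining this with (1),
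$$\mathbb E|\hat\theta-\theta|^2-M\le2\,\mathbb E\,U^\top g(y)+\mathbb E\Big[2m^\top g(y)-\frac{\eta|m|^2}2-\frac{|m|^4}{16\sigma^2}+2|g(y)|^2\Big]+Ca^2k^2.$$

By Stein's identity, the first term equals $-2a(1+\zeta)^2\mathbb Ed(y)/n$. By Young's inequality and the boundedness of $g$, the bracket is at most
$$CH(|g(y)|)\le Ca^{4/3}H(|h(y)|)\le Ca^{4/3}d(y).$$
By (3), the whole right side is thus at most $(-2a/n+Ca^{4/3})\mathbb Ed(y)$. Choose $a$ small and apply (3) again. $\square$

*Proof of inadmissibility in Theorem 1, and of the lower bounds in Theorem 2.* It suffices to find $h$ satisfying (2), with $K$ independent of $\eta$, such that $d\ge cb$ on $B_1$. Lemma 4 then gives domination and $G\ge cb$. Write $t=\langle x\rangle$. We use $H(u+u')\le4H(u)+4H(u')$ and
$$\operatorname{div}(xt^{-\beta})=(p-\beta)t^{-\beta}+\beta t^{-\beta-2}.$$

**The case $p\ge5$, $\eta\ge0$.** Take $b=1$ and $h=-xt^{-4}$. Then $d\ge t^{-4}\ge|h|^{4/3}$, and (2) follows.

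**The case $p=3$, $\eta>0$.** Take $b=\eta^{1/2}$ and
$$h=-x\big(\eta^{1/2}t^{-3}+\eta^{2/3}t^{-8/3}+\eta t^{-2}\big).$$
Then $\|Dh\|\le Cbt^{-2}$ and
$$d\ge3\eta^{1/2}t^{-5}+\tfrac13\eta^{2/3}t^{-8/3}+\eta t^{-2}.$$
The middle term of $h$ is a weighted geometric mean of the other two, so $|h|\le2(\eta^{1/2}t^{-2}+\eta t^{-1})$. Hence $H(|h|)\le C(\eta^{2/3}t^{-8/3}+\eta t^{-2})$, and (2) follows.

**The case $p=4$, $\eta>0$.** Let $T=\eta^{-1/2}$, $\ell(t)=\log(e+T/t)$, $F=\ell^{-3}$ and $b=F(1)$. Then $b\asymp(\log(e/\eta))^{-3}$. Take
$$h=-x\big(t^{-4}F(t)+\eta t^{-2}\big),$$
so that
$$d\ge4t^{-6}F+(1-t^{-2})t^{-3}F'+2\eta t^{-2}.$$
We have $tF'=3\ell^{-4}T/(et+T)\in[0,3F]$. In particular, $d\ge b/2$ on $B_1$.

For $t\le T$ we have $tF'\ge\ell^{-4}/2$, and for $t>T$ we have $\eta t^{-2}\ge t^{-4}$. Therefore, for all $x$,
$$d\ge\tfrac12t^{-4}\ell^{-4}+\eta t^{-2}.$$
Also $H(|h|)\le4(t^{-4}\ell^{-4}+\eta t^{-2})$ and $b^2\le\ell^{-4}$, which gives the last condition in (2). Finally, $\ell(1)\le\ell(t)(1+\log t)$ implies $F\le b(1+\log t)^3$. Since $\eta\le Cb$, this yields $\|Dh\|\le Cbt^{-2}$. $\square$

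### 2.3 Admissibility and a Matching Bound

*Proof of admissibility in Theorem 1, and of the upper bounds in Theorem 2.* Let $\hat\theta=\bar Z'+g(Z')$ be minimax, where $g$ may depend on the entire sample. At each $\theta$, the sample mean attains the risk $M$ under a Gaussian contamination. Admissibility therefore follows once we show that $g=0$ almost everywhere. Let $f(z;\mu,\tau)$ be the density of $N(\mu,\tau^2\Sigma)^{\otimes n}$, so that
$$(\bar z-\mu)f=\frac{\tau^2\Sigma}{n}\nabla_\mu f.\tag{4}$$

**The case $\varepsilon>\varepsilon_c$.** Put $\tau=n/(n-1)$, $S=\tau^2\Sigma/n$ and $\psi=(\varepsilon^2-\varepsilon_c^2)^{1/2}$. Draw $\mu$ from the probability density $w\propto\exp(-\psi\langle\mu\rangle/\|S\|)$. Since $|S\nabla\log w|\le\psi$, we can then draw $m$ from a two-point law with
$$|m|=\psi,\qquad\mathbb E[m\mid\mu]=S\nabla\log w(\mu).$$
Set $\theta=\mu-m$ and $Z_i'=\mu+\tau E_i$.

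Given $(\mu,m)$, this is an IC with squared cost $\psi^2+(\tau-1)^2\sigma^2=\varepsilon^2$. Under it, the sample mean has risk $\psi^2+\tau^2\sigma^2/n=M$. By (4), for every $z$,
$$\int\big(\bar z-\mu+\mathbb E[m\mid\mu]\big)fw\,d\mu=S\int\nabla_\mu(fw)\,d\mu=0.$$
Thus $\mathbb E[\theta\mid Z']=\bar Z'$. The Bayes risk of $\hat\theta$ is then $M+\mathbb E|g|^2$, so minimaxity forces $g=0$ almost everywhere.

**The case $\varepsilon\le\varepsilon_c$, $p\le2$.** Under $Z_i'=\theta+(1+\zeta)E_i$, we have an ordinary Gaussian model in which $\bar Z'$ is sufficient and has risk $M$. The classical result, included in Lemma 8 below, gives $\mathbb E[g\mid\bar Z']=0$. The risk of $\hat\theta$ in this model is then $M+\mathbb E|g|^2$, so $g=0$ almost everywhere.

**The remaining cases.** The trivial bound $G\le M\operatorname{vol}(B_1)$ suffices if $p\ge5$, or if $\eta$ is bounded away from zero. For $p\in\{3,4\}$ and small $\eta$, we apply Lemma 5 below to weights $w$ indexed by a large $T$. Both families of weights satisfy $w\ge c$ on $B_2$.

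For $p=3$, take $w=\exp(-\langle\mu/T\rangle)$. Then $\kappa\le C/T$, and the right side of (5) is at most $C(\eta T+1/T)$.

For $p=4$, put $u=T^2/\langle\mu\rangle^2$, and take
$$w=\Big(\frac{\log(1+u)}{\log T}\Big)^4,\qquad\varphi(u)=\frac{u}{(1+u)\log(1+u)}.$$
We have $\nabla\log w=-8\varphi(u)\mu/\langle\mu\rangle^2$, with $0<\varphi\le1$ and $|u\varphi'|\le\varphi$. Hence $\kappa\le C\varphi(u)/\langle\mu\rangle$. This tends to zero uniformly as $T\to\infty$, because either $\langle\mu\rangle\ge\sqrt T$ or $\varphi(u)\le1/\log T$. Moreover,
$$w\le C\min(1,u^4),\qquad w\kappa^4\le C(\log T)^{-4}\langle\mu\rangle^{-4}\min(1,u^4).$$
The right side of (5) is therefore at most $C(\eta T^4+(\log T)^{-3})$.

If $\eta>0$, choose $T=\eta^{-1/2}$ for $p=3$ and $T=\eta^{-1/8}$ for $p=4$. This proves Theorem 2. If $\eta=0$, let $T\to\infty$ to obtain $g=0$ almost everywhere. $\square$

The following lemma is a version of Blyth's method in which the adversary varies its split between bias and variance across the parameter space. The estimator can learn about this split from the residuals, and the proof has to account for that.

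**Lemma 5.** *There is $\kappa_0>0$ with the following property. Let $0\le\eta\le1/2$, and let $w>0$ be an integrable $C^2$ function with*
$$\kappa:=|\nabla\log w|+\|\nabla^2\log w\|\le\kappa_0.$$
*Let $\hat\theta=\bar Z'+g(Z')$ be minimax, and put $\Gamma=M-R(\cdot,\hat\theta)$. Then*
$$\Big(\inf_{B_2}w\Big)\Big(\int_{B_1}\Gamma+\int_{B_2}\!\int|g(z)|^2f(z;\mu,1)\,dz\,d\mu\Big)\le C\int w\,(\eta\kappa^2+\kappa^4).\tag{5}$$

*Proof.* Let $\tau_0=1+\zeta$, and define
$$m(\mu)=\frac{\tau_0^2\Sigma}{n}\nabla\log w(\mu),\qquad\tau(\mu)=1+\frac{\sqrt{\varepsilon^2-|m(\mu)|^2}}{\sigma},\qquad\theta(\mu)=\mu-m(\mu).$$
Since $\varepsilon\ge\varepsilon_c/2$, a small enough $\kappa_0$ ensures $|m|\le\min(\varepsilon/2,1)$ and $\|Dm\|\le1/2$. It follows that $1\le\tau\le2$ and
$$|\tau-\tau_0|+|\nabla\tau|\le C\kappa^2.\tag{6}$$

The sample $Z_i'=\mu+\tau(\mu)E_i$ is an IC at $\theta(\mu)$ that uses the whole budget. Write $\mathbb E_\mu$ for expectation under it. The equality case of Lemma 3, with $V=(\tau-\tau_0)E_1$, gives
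$$\Gamma(\theta(\mu))+\mathbb E_\mu|g|^2\le C(\eta\kappa^2+\kappa^4)-2\,\mathbb E_\mu(\bar Z'-\theta(\mu))^\top g.\tag{7}$$
We integrate this against $w$. The bound $\mathbb E_\mu|g|^2\le4M$ justifies the uses of Fubini's theorem.

Evaluate $f$ at $(z;\mu,\tau(\mu))$, and let $\nabla$ denote the total derivative in $\mu$. By (4),
$$(\bar z-\theta(\mu))\,wf=\frac\Sigma n\big\{\nabla(\tau^2wf)+wf\xi\big\},$$
where
$$\xi=(\tau_0^2-\tau^2)\nabla\log w-(2\tau+\tau^2\partial_\tau\log f)\nabla\tau.$$
For each $z$, the total derivative integrates to zero over $\mu$, by the Gaussian decay of $f$. The score $\partial_\tau\log f$ has second moment $2np/\tau^2$, so (6) gives $\mathbb E_\mu|\xi|^2\le C\kappa^4$. The last term of (7) therefore contributes at most $\int w(\frac12\mathbb E_\mu|g|^2+C\kappa^4)$. We conclude that
$$\int w\Big(\Gamma(\theta(\mu))+\tfrac12\mathbb E_\mu|g|^2\Big)d\mu\le C\int w(\eta\kappa^2+\kappa^4).$$

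Both terms on the left are nonnegative, so we may restrict the integral to $B_2$. The map $\mu\mapsto\theta(\mu)$ is a diffeomorphism with Jacobian at most $2^p$, and its image of $B_2$ contains $B_1$. Also $f(z;\mu,\tau)\ge2^{-np}f(z;\mu,1)$. This proves (5). $\square$

## 3 Joint Contaminations

A joint adversary is stronger, but it also raises the benchmark $M$. Its effect on admissibility turns out to depend on the order $r$.

**Theorem 6 (Admissibility under JC).** *Let $n\ge1$ and $\varepsilon>0$.*

(a) *If $r=1$ and $q\in[1,\infty]$, the sample mean is admissible for every $p$.*

(b) *If $r>1$ and $q\in(1,\infty)$, it is admissible if and only if $p\le2$.*

Part (a) has a different cause from Theorem 1(c). When $r=1$, every outward move along a ray from $\theta$ is equally effective against the sample mean. The adversary can therefore use a small probability to carry the data from a distant $\theta$ to the region where the estimator shrinks most.

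### 3.1 Reduction to the Sample Mean

Write $L=\|\cdot\|_q^r$, and let $J$ be a Borel selection of its subgradient. Put $U=\bar E\sim N(0,\Sigma/n)$ and $\zeta=\varepsilon/s_n$. Under any JC, Jensen's inequality shows that $X=\bar Z'$ satisfies
$$\mathbb EL(X-\theta-U)\le\varepsilon^r.\tag{8}$$
Conversely, suppose $X$ satisfies (8) and is generated from $U$ and independent randomness. Shifting every observation by $X-\theta-U$ is then a JC. It leaves the residuals unchanged and independent of $X$.

Let $\hat\theta$ be minimax, and define
$$g(x)=\mathbb E\,\hat\theta(x+E_1-\bar E,\dots,x+E_n-\bar E)-x.$$
The expectation exists for almost every $x$, and we set $g=0$ elsewhere. For every absolutely continuous $X$ as above, Jensen's inequality gives
$$\mathbb EL(X+g(X)-\theta)\le R(\theta,\hat\theta)\le M.\tag{9}$$
If $g=0$ almost everywhere, then taking $X=\theta+(1+\zeta)U$ shows that $R(\cdot,\hat\theta)\equiv M$. So admissibility again reduces to proving that $g=0$.

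We use the following form of the classical argument, proved in Appendix A.1. Let $\chi(u)=\min(u,u^2)$.

**Lemma 8.** *Let $Y$ be a centered nondegenerate Gaussian vector. For $\alpha\in[0,1]$ and $T\ge1$, put $w(x)=(1+|x|)^{-\alpha}e^{-|x|/T}$ and $\kappa(x)=\alpha/(1+|x|)+1/T$. Then*
$$|\mathbb E[w(x-Y)J(Y)]|\le C\kappa(x)w(x).\tag{10}$$
*Suppose that $\mathbb EL(Y+g(\theta+Y))\le\mathbb EL(Y)$ for all $\theta$. If $\alpha+1/T$ is small enough, then $\int w\chi(|g|)\le C\int w\kappa^2$. If $p\le2$, then $g=0$ almost everywhere.*

Taking $Y=(1+\zeta)U$ and using (9) proves admissibility for $p\le2$, for all $q$ and $r$. The inadmissibility in part (b) is proved in Appendix A.2.

### 3.2 Wasserstein-1 Perturbations

*Proof of Theorem 6(a).* Let $p\ge3$, and define
$$w(x)=e^{-|x|/T},\qquad A(T)=T^{-p}\int w|g|,\qquad\gamma=\frac{p-2}{p-1}.$$
We show that $A$ decays, and then repeatedly improve its rate of decay.

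**Outward contaminations.** Call $X$ *outward* if it is absolutely continuous, satisfies (8), and has the form $\theta+(1+k)U$ for a random $k\ge0$. We claim that for every outward $X$,
$$\mathbb E\,J(X-\theta)^\top g(X)\le\mathbb E\big[L(X+g(X)-\theta)-L(X-\theta)\big]\le0.\tag{11}$$
The first inequality is convexity. If (8) is an equality, then $\mathbb EL(X-\theta)=s_n+\varepsilon=M$, and the second follows from (9).

Otherwise, with probability $\pi$ replace $X$ by $X_\pi=\theta+(1+k_\pi)U$, choosing the constant $k_\pi\ge0$ to exhaust the budget. By (9) and the triangle inequality, $\mathbb EL(g(\theta'+U))\le M+s_n$ for all $\theta'$. The law of $X_\pi$ is a mixture of translates of the law of $U$, so also $\mathbb EL(g(X_\pi))\le M+s_n$. Letting $\pi\to0$ proves (11).

Taking $X=\theta+U$ in (11), we may apply Lemma 8 with $\alpha=0$. It gives $\int w\chi(|g|)\le CT^{p-2}$. Since $u\le1/T+T\chi(u)$,
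$$A(T)\le C/T\qquad\text{for all large }T.\tag{12}$$

**Defining the perturbations.** Fix a large $T$, and set $\rho=T^\gamma$, so that $(\rho/T)^{p-1}=1/T$. For a small constant $c_0$, let $\nu_\theta^+$ be the measure with density $c_0/(T\rho^p)$ on
$$\mathcal K_\theta=\{x\in B_\rho:\ 2T\le|x-\theta|\le3T,\ J(x-\theta)^\top g(x)>0\}.$$
This set is empty unless $T\le|\theta|\le4T$.

A ray from $\theta$ meets $B_\rho$ in length at most $2\rho$. Under $\nu_\theta^+$, the direction $(x-\theta)/|x-\theta|$ therefore has a density on the unit sphere bounded by
$$\frac{c_0}{T\rho^p}(3T)^{p-1}\,2\rho=Cc_0.$$
Under the law of $U$ restricted to $B_1$, the direction $U/|U|$ has a density bounded below. For small $c_0$, the ratio $k_\theta$ of the first density to the second thus lies in $[0,1]$.

If $|U|\le1$, then with probability $k_\theta(U/|U|)$ draw $X$ from $\nu_\theta^+$ conditioned on the direction $U/|U|$. In all other cases, set $X=\theta+U$. The cost is at most $CT\nu_\theta^+(\mathbb R^p)\le Cc_0$, which is below $\varepsilon$ for small $c_0$. Hence $X$ is outward. Its law is
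$$N(\theta,\Sigma/n)-\nu_\theta^-+\nu_\theta^+,$$
where $\nu_\theta^-$ has density at most $Ck_\theta(y/|y|)\mathbf 1\{|y|\le1\}$ at $\theta+y$.

**Comparing two scales.** Integrate (11) against $w(\theta)\,d\theta$, and consider the three parts of this law in turn.

By (10), the Gaussian part contributes at least $-CT^{-1}\int w|g|$.

For $\nu_\theta^-$, substitute $x=\theta+y$, noting that $w(\theta)\le ew(x)$. If $k_{x-y}(y/|y|)>0$, then $|x|\ge T/2$, and the line through $x$ with direction $y$ meets $B_\rho$. For fixed $x$, these directions have measure at most $C(\rho/T)^{p-1}=C/T$. So this part also contributes at least $-CT^{-1}\int w|g|$.

For $\nu_\theta^+$, we use
$$\int_{2T\le|y|\le3T}(J(y)^\top v)_+\,dy\ge cT^p|v|.$$
By homogeneity, it suffices to check this for $|v|=5T/2$. In that case $J(y)^\top v\ge L(y)-L(v-y)\ge cT$ on a ball of radius $cT$ about $v$. Since $w(\theta)\ge e^{-4}$ whenever $\mathcal K_\theta$ is nonempty, this part contributes at least $cT^{p-1}\rho^{-p}\int_{B_\rho}|g|$.

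The three contributions sum to at most zero. Therefore
$$\rho^{-p}\int_{B_\rho}|g|\le CA(\rho^{1/\gamma})\qquad\text{for all large }\rho.\tag{13}$$

**Iterating.** Suppose that $A(T)=O(T^{-\beta})$, as holds for $\beta=1$ by (12). Then (13) gives $\int_{B_\rho}|g|=O(\rho^{p-\beta/\gamma})$. If $\beta/\gamma>p$, letting $\rho\to\infty$ shows that $g=0$ almost everywhere. Otherwise,
$$A(T)=T^{-p}\int_0^\infty e^{-t}\int_{B_{tT}}|g|\,dx\,dt=O(T^{-\beta/\gamma}),$$
and we may replace $\beta$ by $\beta/\gamma$. Since $\gamma<1$, the first alternative occurs after finitely many steps. $\square$

### 3.3 Linear Regression

**Corollary 7.** *Consider a linear model with a fixed design of rank $p$ and i.i.d. centered Gaussian errors of known variance. Suppose the outcome vector undergoes a $W_{2,r}$ contamination with a positive budget. Under $\ell_2^r$ prediction loss, the least squares predictor is admissible if and only if $r=1$ or $p\le2$.*

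*Proof.* Let $\mathcal C$ be the column space of the design. The projection of the outcome onto $\mathcal C$ is one observation from a $p$-dimensional Gaussian location model. Projection does not increase the cost of a contamination, so a dominating estimator from Theorem 6 gives a dominating predictor.

Conversely, restrict to contaminations that act only on this projection. Averaging a predictor over the independent residual vector, and projecting the result onto $\mathcal C$, does not increase its risk under them. Thus (9) holds, and the admissibility proofs apply. $\square$

## 4 Discussion

Whether the sample mean can be improved depends on how freely the adversary can deviate from its best attack. In the cases studied here, a quadratic price for deviating preserves the classical critical dimension, a quartic price raises it to four, and free deviations remove Stein's phenomenon. These results concern exact domination. Shrinkage may still be attractive to an analyst who accepts some increase in the maximum risk.

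We have not settled JC with $r>1$, $q\in\{1,\infty\}$ and $p\ge3$. There, the flat faces of the unit ball make the least favorable perturbation non-unique, and the argument of Appendix A.2 does not apply as it stands. The critical dimension may then depend on the budget.

## A Proofs

Both proofs use the following fact. For $Y\sim N(0,S)$ with $S\succ0$, the function $\Phi_S(v)=\mathbb EL(Y+v)$ is smooth, even and convex, and $\nabla^2\Phi_S(0)\succ0$. Indeed, for $v\ne0$, the quantity $v^\top\nabla^2\Phi_S(0)v$ is the integral of the Gaussian density against the nonnegative measure $\partial_v^2L$. This measure is nonzero because $L$ is not affine on any line. By convexity, it follows that $\Phi_S(v)-\Phi_S(0)\ge c\chi(|v|)$.

### A.1 Proof of Lemma 8

The function $\log w$ is 2-Lipschitz. Since $1+|x|\le(1+|x-y|)(1+|y|)$, it also satisfies
$$|\log w(x-y)-\log w(x)|\le\kappa(x)|y|(1+|y|).$$
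Hence $|w(x-y)-w(x)|\le\kappa(x)w(x)|y|(1+|y|)e^{2|y|}$. As $J$ has polynomial growth and $\mathbb EJ(Y)=0$, this proves (10).

Let $S$ be the covariance of $Y$. The remainder $L(y+v)-L(y)-J(y)^\top v$ is nonnegative, and $w(x-y)\ge w(x)e^{-2|y|}$. Moreover, $e^{-2|y|}$ times the density of $Y$ dominates a constant multiple of the $N(0,S/2)$ density. Together with (10), this gives
$$\begin{aligned}\mathbb E\big[w(x-Y)(L(Y+v)-L(Y))\big]&\ge w(x)\big\{c(\Phi_{S/2}(v)-\Phi_{S/2}(0))-C\kappa(x)|v|\big\}\\&\ge w(x)\big\{c'\chi(|v|)-C'\kappa(x)^2\big\},\end{aligned}$$
where the last step holds when $\sup\kappa$ is small.

Take $v=g(x)$ and integrate over $x$. By Tonelli's theorem, the left side becomes
$$\int w(\theta)\,\mathbb E\big[L(Y+g(\theta+Y))-L(Y)\big]\,d\theta\le0,$$
which proves the second claim.

If $p\le2$ and $\alpha>0$, direct integration gives $\int w\kappa^2\le C(\alpha+T^{-\alpha})$. Let $T\to\infty$ and then $\alpha\to0$. By Fatou's lemma, $\int\chi(|g|)=0$. $\square$

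### A.2 Proof of Inadmissibility in Theorem 6(b)

Let $p\ge3$, $r>1$ and $1<q<\infty$, so that $L$ is $C^1$ and strictly convex. Put $\lambda=(1+1/\zeta)^{r-1}>1$ and $\lambda'=(1+\zeta)^{r-1}$. Convexity gives
$$L(x)-\lambda L(x-u)\le\lambda'L(u),\tag{14}$$
with equality exactly when $x=(1+\zeta)u$. Also $\lambda\varepsilon^r+\lambda's_n^r=M$.

With $S=\Sigma/n$, Gaussian integration by parts shows that
$$Q:=\mathbb E[UJ(U)^\top]=S\nabla^2\Phi_S(0)$$
is invertible. We use an estimator of the type in Stein (1956) and Brown (1966):
$$\hat\theta=\bar Z'+g(\bar Z'),\qquad g(x)=-\frac{aQ^{-1}x}{b^2+|x|^2},\qquad0<a\le1\le b.$$
Define
$$\Psi(u)=\sup_x\{L(x+g(\theta+x))-\lambda L(x-u)\}.$$
By (8), we have $R(\theta,\hat\theta)\le\lambda\varepsilon^r+\mathbb E\Psi(U)$. This is the usual weak duality bound for Wasserstein balls (Blanchet and Murthy, 2019).

Put $t^2=b^2+|\theta|^2$ and $N(u)=t^2\{\Psi(u)-\lambda'L(u+g(\theta))\}$. Since $\Phi_S$ is smooth and even, and $|g(\theta)|\le Ca/t$,
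$$R(\theta,\hat\theta)-M\le\frac{Ca^2+\mathbb EN(U)}{t^2},\tag{15}$$
with $C$ independent of $a$ and $b$. Fix $a$ with $Ca^2\le a/4$. It now suffices to show that $\sup_\theta\mathbb EN(U)\le-a/2$ for all large $b$.

Because $\lambda>1$ and $g$ is uniformly bounded, the supremum defining $\Psi(u)$ is attained at a point $x^*$ with $|x^*|\le C(1+|u|)$. Applying (14) to the pair $x^*+g(\theta)$ and $u+g(\theta)$ gives
$$N(u)\le t^2\big\{L(x^*+g(\theta+x^*))-L(x^*+g(\theta))\big\}.\tag{16}$$
Since $\|Dg(\theta+x)\|\le C(1+|x|)^2/t^2$, it follows that $N(u)\le C(1+|u|)^{r+2}$.

Suppose the required bound fails along a sequence $(b,\theta)$ with $b\to\infty$. Pass to a subsequence along which $\theta/t\to\omega$, where $|\omega|\le1$. Then $g\to0$ uniformly, so the equality case of (14) implies $x^*\to(1+\zeta)u$ for each $u$. Also, locally uniformly in $x$,
$$t^2\{g(\theta+x)-g(\theta)\}\to-aQ^{-1}(I-2\omega\omega^\top)x.$$
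The gradient $J$ is continuous and homogeneous of degree $r-1$. Hence (16) and the reverse Fatou lemma give
$$\begin{aligned}\limsup\mathbb EN(U)&\le-a(1+\zeta)^r\,\mathbb E\big[J(U)^\top Q^{-1}(I-2\omega\omega^\top)U\big]\\&=-a(1+\zeta)^r(p-2|\omega|^2)\le-a.\end{aligned}$$
This is a contradiction. For large $b$, (15) therefore gives
$$R(\theta,\hat\theta)\le M-\frac{a}{4(b^2+|\theta|^2)}\qquad\text{for every }\theta.\qquad\square$$
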